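\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cstar}{c_\star}
\newcommand{\MOVD}{\mathrm{MoV}_D}
\newcommand{\Gain}{\mathrm{Gain}}
\newcommand{\Back}{\mathrm{Back}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{When Negative Campaigns Backfire:\\ Backlash and the Approximability of\\ Destructive Election Control}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In destructive election control, a controller seeds a social network with a message against a target candidate. In the R-PLTR model of Abouei Mehrizi, Cor\`o, Cruciani, and D'Angelo, this message pushes voters evenly towards all the rivals. It can therefore split the opposition and help the target. We ask how much of this backlash an efficient controller can tolerate.
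We first show that, with three or more candidates, it is $\mathit{NP}$-hard to decide whether any campaign reduces the target's margin. Hence the constant-factor approximation claimed for this problem does not exist unless $\mathit{P}=\mathit{NP}$.
We then compete against the best campaign that leaves the top rival unchanged and whose backlash is at most $r$ times its gain, allowing an arbitrarily small additive error. Assume the Small-Set Expansion Hypothesis and $\mathit{NP}\not\subseteq\mathit{BPP}$. Then, with three or more candidates, a constant factor is achievable on acyclic networks if and only if $r<1/2$. Cycles lower the threshold: on arbitrary networks a constant factor is achievable for $r<1/(4e)$ and not for $r\ge 1/4$. The positive results are unconditional and come from one algorithm, whose factor tends to $1-1/e$ as $r\to0$.
\end{abstract}

\section{Introduction}

Much of the political content that circulates on social media is meant to discredit a candidate. With two candidates, every vote lost by one goes to the other. With more, an attack may also move voters from the strongest challenger to a minor one, and the attacked candidate may end up with a larger lead than before.

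The algorithmic study of such campaigns builds on Influence Maximization~\cite{KKT}. Wilder and Vorobeychik~\cite{WV} introduced election control through social influence under the Independent Cascade Model, and Cor\`o et al.~\cite{CCDP} studied it under the Linear Threshold Model (LTM). Both give constant-factor approximations for the margin of victory. Castiglioni et al.~\cite{CFGL} allow messages about several candidates and identify settings in which no approximation is possible.

Abouei Mehrizi et al.~\cite{ACCD} consider a controller who knows only a probability distribution over the candidates for each voter. In their \emph{Relaxed Probabilistic Linear Threshold Ranking} model (R-PLTR), a negative message mixes this distribution with the uniform distribution over the rivals of the target. Theorem~5 of~\cite{ACCD} states that a greedy algorithm approximates destructive control within a factor $\frac14(1-\frac1e)$. However, the mixing can make a firm supporter of the top rival less likely to vote for that rival. The effect of a campaign is thus a \emph{gain}, collected on some voters, minus a \emph{backlash}, suffered on others.

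Both terms are monotone and submodular. Differences of such functions are hard to approximate in general~\cite{IB}, and so are differences of coverage functions~\cite{BHL} and of influence functions under Independent Cascade~\cite{HK}. These results do not say what happens in R-PLTR when some campaign gains considerably more than it loses.

\paragraph{Contribution.}
We study how the approximability of destructive control depends on the backlash. Call a campaign \emph{$r$-safe} if the initial top rival remains on top and the backlash is at most $r$ times the gain. We look for a campaign whose value is within a constant factor of the best $r$-safe one, up to an arbitrarily small additive error. For any fixed number $m\ge3$ of candidates we prove the following.

\begin{center}
\begin{tabular}{lcc}
\hline
Networks & Constant factor & No constant factor\\
\hline
acyclic & $r<1/2$ & $r\ge1/2$\\
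arbitrary & $r<1/(4e)$ & $r\ge1/4$\\
\hline
\end{tabular}
\end{center}

\noindent
The last column assumes the Small-Set Expansion Hypothesis (SSEH)~\cite{RS} and $\mathit{NP}\not\subseteq\mathit{BPP}$. Under these assumptions the threshold is exactly $1/2$ on acyclic networks. On arbitrary networks it is strictly smaller, and we locate it only up to a factor $e$.

Section~\ref{sec:hardness} contains the negative results. We give a four-voter counterexample to~\cite[Theorem~5]{ACCD} and show that, without a bound on the backlash, no approximation factor is achievable for $m\ge3$ unless $\mathit{P}=\mathit{NP}$. We then prove the last column of the table. The constant $1/2$ comes from the normalization in the update rule, by which influence concentrated on one voter has half the effect of the same influence spread thinly. Cycles hide a second factor $2$.

Section~\ref{sec:approx} contains the algorithm. It charges each seed the backlash that the seed would cause alone, and then runs the distorted greedy method of Harshaw et al.~\cite{HFWK}. The charges can far exceed the true backlash. We show that every campaign can be thinned to one that keeps a constant share of the gain and is overcharged only by a constant. The resulting factor is at least $1-1/e-6r^{1/3}$ on every network.

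\section{Influence Model and Problem Statement}
\label{sec:model}

\paragraph{Background.}
Let $G=(V,E)$ be a directed graph on $n$ voters, with edge weights $b_{uv}\ge0$ such that $\sum_u b_{uv}\le1$ for every $v$. We use the live-edge description of LTM~\cite{KKT}. Independently of the others, each node $v$ \emph{picks} at most one in-neighbor, choosing $u$ with probability $b_{uv}$. The \emph{backward path} $P_u$ starts at $u$ and follows the picks. It ends at the first node that picks nobody or picks a node $w$ already on the path. In the latter case we say that $P_u$ \emph{closes at} $w$.

For a seed set $S$, the final set of active nodes is distributed as $A(S)=\{u: P_u\cap S\neq\emptyset\}$. We write $h_S(u)=\Pr(u\in A(S))$.

Conditioning on the event that $P_u$ begins with $u_0,\dots,u_i$ fixes only the picks of $u_0,\dots,u_{i-1}$. This gives the \emph{restart property}: from $u_i$ on, the path is distributed as an unconditioned copy of $P_{u_i}$, cut just before its first visit to $\{u_0,\dots,u_{i-1}\}$.

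\paragraph{R-PLTR Model.}
The candidates are the target $\cstar$ and its rivals $c_1,\dots,c_{m-1}$. Voter $v$ initially votes for $c$ with probability $\pi_v(c)$. A campaign with seeds $S$ exerts on $v$ the influence
\[
X_v(S)=\sum_{u\in A(S)}b_{uv}\in[0,1].
\]
In the destructive version of the model~\cite{ACCD}, every voter then adopts the distribution
\begin{equation}\label{eq:update}
\tilde\pi_v(\cstar)=\frac{\pi_v(\cstar)}{1+X_v(S)},\qquad
\tilde\pi_v(c_i)=\frac{\pi_v(c_i)+X_v(S)/(m-1)}{1+X_v(S)} .
\end{equation}
The score of a candidate is $F(c,S)=\E\sum_v\tilde\pi_v(c)$. We number the rivals so that $c_1$ has the highest initial score.

\paragraph{Problem Statement.}
Given a budget $1\le B\le n$, destructive control asks for a set $S$ of at most $B$ seeds that maximizes
\[
\MOVD(S)=\Big(\max_i F(c_i,S)-F(\cstar,S)\Big)-\Big(F(c_1,\emptyset)-F(\cstar,\emptyset)\Big).
\]
Let $\varphi(x)=x/(1+x)$, and define the \emph{coefficient} of voter $v$ as
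\[
a_v=\pi_v(\cstar)+\frac1{m-1}-\pi_v(c_1).
\]
By~\eqref{eq:update}, the campaign changes $\pi_v(c_1)-\pi_v(\cstar)$ by exactly $a_v\varphi(X_v(S))$. We separate the two signs:
\[
\Gain(S)=\sum_{v:\,a_v>0}a_v\,\E\varphi(X_v(S)),\qquad
\Back(S)=\sum_{v:\,a_v<0}|a_v|\,\E\varphi(X_v(S)).
\]
Then
\begin{equation}\label{eq:mov}
\MOVD(S)\ge\Gain(S)-\Back(S),
\end{equation}
with equality if $c_1$ still has the highest score among the rivals after the campaign.

For fixed picks, $X_v$ is a weighted coverage function. On $[0,1]$ the function $\varphi$ is increasing, concave and $1$-Lipschitz, and $x/2\le\varphi(x)\le x$. In particular, $\Gain$ and $\Back$ are monotone and submodular, also for fixed picks.

\paragraph{Safe Campaigns.}
For $0\le r\le1$, a set $S$ is \emph{$r$-safe} if $F(c_1,S)=\max_iF(c_i,S)$ and $\Back(S)\le r\,\Gain(S)$. Let $\OPT_r$ be the largest value of $\MOVD$ on an $r$-safe set of size at most $B$. It is nonnegative and nondecreasing in $r$.

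An \emph{$(\alpha,r)$-approximation} is a randomized algorithm that receives an instance and $\varepsilon>0$, runs in time polynomial in the size of the instance and in $1/\varepsilon$, and with probability at least $2/3$ returns a set $S$ with
\[
|S|\le B\qquad\text{and}\qquad\MOVD(S)\ge\alpha\,\OPT_r-\varepsilon .
\]
The set $S$ need not be safe. The error $\varepsilon$ accounts for estimating expectations by sampling. If $m=2$, then $a_v=2\pi_v(\cstar)\ge0$ and every set is $0$-safe, so backlash requires three candidates.

\section{Hardness Results}
\label{sec:hardness}

We start with an example. For destructive control, the algorithm \textsc{GreedyScore} of~\cite{ACCD} gives node $u$ the weight $\sum_v b_{uv}\pi_v(\cstar)$ and greedily maximizes the expected active weight. Take $m=3$, $B=1$, and two edges $(s_1,v_1)$, $(s_2,v_2)$ of weight $1$. Over $(\cstar,c_1,c_2)$, let
\[
\pi_{s_1}=\pi_{s_2}=(0.8,\,0.1,\,0.1),\qquad
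\pi_{v_1}=(0.2,\,0.75,\,0.05),\qquad
\pi_{v_2}=(0.1,\,0.5,\,0.4).
\]
The algorithm selects $s_1$, and the lead of $\cstar$ grows from $0.45$ to $0.475$. Selecting $s_2$ reduces it to $0.4$. Thus the algorithm obtains $-0.025$ while the optimum is $0.05$. The proof of~\cite[Theorem~5]{ACCD} needs, in its last step, that a rival's score does not decrease, and this fails here. The constructive results of~\cite{ACCD} are not affected.

The next lemma lets us describe instances by their coefficients alone.

\begin{lemma}\label{lem:profile}
Let $m\ge3$. Any coefficients $a_v\in[-\frac14,\frac14]$ are realized by distributions whose entries are at least $\frac1{8m}$ and for which $c_1$ is the top rival after every campaign.
\end{lemma}
\begin{proof}
Put $d_v=\frac1{m-1}-a_v\in[-\frac14,\frac34]$. Let $\pi_v(c_1)=\frac7{16}+\frac{d_v}2$ and $\pi_v(\cstar)=\frac7{16}-\frac{d_v}2$, and let $\pi_v(c_i)=\frac1{8(m-2)}$ for $i\ge2$. The coefficient of $v$ is $a_v$, we have $\pi_v(\cstar)\ge\frac1{16}$, and $\pi_v(c_1)\ge\frac5{16}>\pi_v(c_i)$ for $i\geq 2$. The update~\eqref{eq:update} preserves the order of the rivals at each voter.
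\end{proof}

All the reductions below use Lemma~\ref{lem:profile}, so \eqref{eq:mov} is an equality in them. Unspecified coefficients are $0$. Seeding a node without outgoing edges, a \emph{sink}, has no effect. We call a network \emph{two-layered} if it has no directed path or cycle with two edges.

\begin{thrm}\label{thm:np}
For every fixed $m\ge3$, it is $\mathit{NP}$-hard to decide whether some set of at most $B$ seeds has $\MOVD(S)>0$, even on two-layered networks. Hence no polynomial-time algorithm guarantees a positive fraction of the optimum, unless $\mathit{P}=\mathit{NP}$.
\end{thrm}
\begin{proof}
We reduce from deciding whether a graph $H$ has a clique of size $k\ge2$. Let $B=k$, $\gamma=\frac1{4k}$, and $t=\frac{k-1}2-\frac1k$. Create a node $s_i$ for each vertex $i$ of $H$, and the following sinks:
\begin{enumerate}
\item for each edge $\{i,j\}$, one of coefficient $-\gamma$, with edges of weight $\frac12$ from $s_i$ and from $s_j$;
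\item for each edge and each of its endpoints $i$, one of coefficient $\gamma$, with an edge of weight $\frac12$ from $s_i$;
\item for each vertex $i$, one of coefficient $-\gamma t/3$, with an edge of weight $1$ from $s_i$.
\end{enumerate}
Let $R=\{i:s_i\in S\}$, and let $e(R)$ count the edges of $H$ inside $R$. Since $\varphi(\frac12)=\frac13$ and $\varphi(1)=\frac12$, the three sinks of an edge contribute $\gamma(\frac23-\frac12)$ if both endpoints are in $R$, and $0$ otherwise. Therefore
\[
\MOVD(S)=\frac\gamma6\big(e(R)-t|R|\big).
\]
If $|R|<k$, then $e(R)\le\frac{k-2}2|R|\le t|R|$. If $|R|=k$, then $t|R|=\binom k2-1$. So the value is $\frac1{24k}$ if $R$ is a $k$-clique, and at most $0$ otherwise.
\end{proof}

In these instances the backlash nearly cancels the gain. To treat smaller values of $r$ we use the SSEH of Raghavendra and Steurer~\cite{RS}. Let $M$ be the random-walk matrix of a regular graph on $[N]$. The hypothesis states that for every $\eta>0$ there is $\delta>0$ such that, with $k=\delta N$, it is $\mathit{NP}$-hard to tell whether some set $R$ of size $k$ has $\langle\one_R,M\one_R\rangle\ge(1-\eta)k$ or every such set has $\langle\one_R,M\one_R\rangle\le\eta k$. We need it in the following form.

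\begin{lemma}\label{lem:sse}
Assume SSEH and fix $\eta>0$. Given an integer $k$ and a symmetric stochastic $N\times N$ matrix $M$ with entries at most $\eta$, it is $\mathit{NP}$-hard to distinguish the following cases.
\begin{description}
\item[Yes:] Some $R\subseteq[N]$ of size $k$ has $\sum_{j\notin R}(M^t\one_R)_j\le t\eta k$ for all integers $t\ge0$.
\item[No:] Every $x\in[0,1]^N$ with $\|x\|_1\le k$ has $\|Mx\|_2^2\le\eta k$.
\end{description}
\end{lemma}
\begin{proof}
Apply SSEH with parameter $\eta/12$; we may assume $k\ge2$. In its first case, run the walk from the counting measure, which is stationary. Each step moves mass at most $\eta k$ from $R$ to its complement. This gives the Yes condition.

In the second case, by convexity it suffices to consider $x=\one_I$ with $|I|\le k$. Let $J$ index the $k$ largest entries of $Mx$. A uniformly random $k$-subset of $I\cup J$ contains any one or two given elements with probability at least $\frac{k(k-1)}{2k(2k-1)}\ge\frac16$. Hence
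\[
\sum_{j\in J}(Mx)_j\le\langle\one_{I\cup J},M\one_{I\cup J}\rangle\le\eta k/2 .
\]
The entries of $Mx$ outside $J$ are therefore at most $\eta/2$. All entries are at most $1$ and their sum is at most $k$, so $\|Mx\|_2^2\le\eta k$.

Finally, let $D=\lceil1/\eta\rceil$. Replace each index by $D$ copies, divide the entries by $D$, and replace $k$ by $Dk$. The Yes condition holds for the set of all copies of $R$. The No condition follows by averaging $x$ over the copies of each index.
\end{proof}

\begin{thrm}\label{thm:acyclic}
Assume SSEH and $\mathit{NP}\not\subseteq\mathit{BPP}$. Fix $m\ge3$, $0<r\le\frac12$, and $\alpha>\frac{1-2r}{1-r}$. There is no $(\alpha,r)$-approximation, even on two-layered networks. In particular, no constant $\alpha>0$ is achievable for any $r\ge\frac12$.
\end{thrm}
\begin{proof}
Take an instance from Lemma~\ref{lem:sse}, and set $B=k$ and $\rho=\frac{2r}{1+2\eta}$. For each $i\in[N]$ create a node $s_i$ and two sinks. The first has coefficient $\frac14$ and an edge of weight $1$ from $s_i$. The second has coefficient $-\frac\rho8$ and an edge of weight $M_{ij}$ from each $s_j$. If $x$ is the indicator vector of $\{i:s_i\in S\}$, then
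\[
8\,\Gain(S)=\|x\|_1,\qquad 8\,\Back(S)=\rho\sum_i\varphi\big((Mx)_i\big).
\]
In the Yes case take $x=\one_R$. Bound $\varphi$ by $\frac12$ on $R$ and by its argument elsewhere. This gives $8\,\Back(S)\le\rho(\frac k2+\eta k)=rk$. Thus $S$ is $r$-safe and $8\,\OPT_r\ge(1-r)k$.

In the No case, $\varphi(y)\ge y-y^2$ gives $8\,\Back(S)\ge\rho(\|x\|_1-\eta k)$ for every feasible $S$. Hence
\[
8\,\MOVD(S)\le(1-\rho+\eta)k\le(1-2r+3\eta)k .
\]
For small enough constants $\eta$ and $\varepsilon$, the value returned by an $(\alpha,r)$-approximation separates the two cases. The last claim follows because $\OPT_r$ is nondecreasing in $r$.
\end{proof}

With cycles we can double the gap. In the next construction, a backward path that produces gain sees essentially one useful seed position, while a path that produces backlash sees two. In the Yes case the two are almost always seeded together, so the backlash is paid once. In the No case they almost never are.

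\begin{thrm}\label{thm:cyclic}
Assume SSEH and $\mathit{NP}\not\subseteq\mathit{BPP}$. Fix $m\ge3$, $0<r\le\frac14$, and $\alpha>\frac{1-4r}{1-r}$. There is no $(\alpha,r)$-approximation on arbitrary networks. In particular, no constant $\alpha>0$ is achievable for any $r\ge\frac14$.
\end{thrm}
\begin{proof}
Let $\tau\le\frac12$ be the reciprocal of a large integer. Take an instance from Lemma~\ref{lem:sse} with $\eta=\tau^4$, and set $B=k$. The constants in $O(\cdot)$ are absolute.

\medskip\noindent\emph{The network.}
For each $i\in[N]$ create a \emph{leaf} $s_i$ and a \emph{hub} made of $\tau^{-3}$ layers of $\tau^{-2}$ nodes each. An \emph{entry} of a hub is a uniformly random node of its first layer. We specify the edge weights through the picks.
\begin{itemize}
\item The leaf $s_i$ picks an entry of hub $i$.
\item A hub node outside the last layer picks a uniformly random node of the next layer.
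\item A node in the last layer of hub $i$ picks $s_i$ with probability $\tau$, and an entry of hub $j$ with probability $(1-\tau)M_{ij}$.
\end{itemize}
Add two sinks for each $i$. The first has coefficient $\frac14$ and an edge of weight $\tau^3$ from each node in the first layer of hub $i$. The second has coefficient $-\rho\tau/4$ and an edge of weight $M_{ij}$ from each leaf $s_j$. The constant $\rho\le\frac12$ is chosen below.

Given $S$, let $x$ be the indicator vector of the seeded leaves and $Y$ that of the active leaves, and let $y=\E Y$. Let $g_i$ be the probability that an entry of hub $i$ is active. The influence on a sink of the first kind is at most $\tau$. Measuring all values in units of $\tau/4$, we therefore have
\begin{equation}\label{eq:units}
\frac{\|g\|_1}{1+\tau}\le\Gain(S)\le\|g\|_1,\qquad
\Back(S)=\rho\sum_i\E\varphi\big((MY)_i\big).
\end{equation}

\medskip\noindent\emph{Upper bounds on paths.}
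Start at an entry of hub $i$ and draw a fresh pick at every step. This Markov chain agrees with the backward path until the first repeated node. It consists of passes through hubs and visits to leaves. The nodes used inside the passes are independent of the sequence of hubs and leaves.

Let $K=\sum_{t\ge0}\tau(1-\tau)^tM^t$, a symmetric stochastic matrix. The $q$-th leaf visited is $s_j$ with probability $(K^q)_{ij}$. Between the previous leaf (or the start) and this one, the expected number of passes through hub $j$ is $(K^q)_{ij}/\tau$. The passes just before and just after a leaf go through the same hub, and they are disjoint with probability
\[
\beta=(1-\tau^2)^{\tau^{-3}}\le e^{-1/\tau}\le\tau .
\]
If they are not disjoint, the backward path ends. Put $\bar K=\sum_{q\ge1}\beta^{q-1}K^q$, whose column sums are $\frac1{1-\beta}\le1+2\tau$. The path contains $s_j$ with probability at most $\bar K_{ij}$. The expected number of passes it begins in hub $j$ is at most $\bar K_{ij}/\tau+\bar K_{ij}$, where the second term counts the passes right after $s_j$. Summed over $i$, this is at most $4/\tau$. The same bounds hold for the path from $s_i$ after its first node.

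A pass contains a given hub node with probability at most $\tau^2$. So a seed inside a hub adds at most $4\tau$ to $\|g\|_1$, and every feasible $S$ satisfies
\begin{equation}\label{eq:gainup}
\Gain(S)\le\|x\|_1+O(\tau k).
\end{equation}
If $S$ consists of leaves, then also
\begin{equation}\label{eq:yup}
y\le x+\bar Kx\qquad\text{and hence}\qquad\|y\|_1\le3k .
\end{equation}

\medskip\noindent\emph{Lower bounds on paths.}
Call the initial segment of the chain, up to the first leaf it visits, \emph{short} if it passes through at least $2$ and at most $\tau^{-2}$ hubs, all distinct. A short segment repeats no node, even if $s_i$ is put in front of it. So it is part of the backward path, whether the latter starts at an entry of hub $i$ or at $s_i$.

Let $L_{ij}$ be the probability that the segment is short and ends at $s_j$. Reversing the sequence of hubs shows that $L$ is symmetric. Since a short segment takes at least one step of $M$, we have $L\le MK$ entrywise. The segment has only one hub with probability $\tau$, has too many with probability $(1-\tau)^{\tau^{-2}}\le\tau$, and repeats a hub with probability at most $\sum_{t\ge1}(1-\tau)^t\,t\eta\le\tau$. Thus all row and column sums of $L$ are at least $1-3\tau$.

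\medskip\noindent\emph{Yes case.}
Seed the leaves indexed by $R$. Then $g\ge Lx$, so $\|g\|_1\ge(1-3\tau)k$. By~\eqref{eq:yup} and the Yes condition,
\[
\sum_{i\notin R}(My)_i\le\sum_{i\notin R}(Mx+MKx)_i+\|(\bar K-K)x\|_1\le\eta k+\frac{\eta k}\tau+2\tau k .
\]
In~\eqref{eq:units}, bound $\varphi$ by $\frac12$ on $R$ and by its argument elsewhere. For an absolute constant $C$ we obtain $\Gain(S)\ge(1-C\tau)k$ and $\Back(S)\le\rho(1+C\tau)k/2$. Set $\rho=2r\frac{1-C\tau}{1+C\tau}$. Then $S$ is $r$-safe, and
\[
\OPT_r\ge(1-r-O(\tau))k .
\]

\medskip\noindent\emph{No case.}
We bound the backlash of a feasible $S$ from below. By monotonicity we may discard, for this purpose, the seeds that are not leaves. Let $Y'_j\le Y_j$ indicate that $s_j$ is a seed or that its path continues with a short segment ending at a seed. Then $\E Y'_j=x_j+(1-x_j)(Lx)_j$. The No condition gives
\[
\langle x,Lx\rangle\le\langle Mx,Kx\rangle\le\sqrt{\eta k}\cdot\sqrt k=\tau^2k ,
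\]
so $\E\|Y'\|_1\ge2\|x\|_1-O(\tau k)$.

Next we show that, for all $i$ and $j$,
\begin{equation}\label{eq:pair}
\E\big[Y'_j\,(MY)_i\big]\le\E[Y'_j]\,\big((My)_i+4\tau\big).
\end{equation}
This is immediate if $s_j$ is a seed. Otherwise, condition on the initial part $\sigma$ of the path from $s_j$ that certifies $Y'_j=1$. A leaf $s_l$ can be active only if its path reaches a seed before meeting $\sigma$, or meets $\sigma$. Both events are determined by picks outside $\sigma$, so the conditioning does not change their probabilities. The first has probability at most $y_l$. In the second, the unconditioned path from $s_l$ enters one of the at most $\tau^{-2}$ hubs of $\sigma$. Averaged with weights $M_{il}\le\eta$, this has probability at most $\tau^{-2}\cdot\eta\cdot4/\tau=4\tau$. This proves~\eqref{eq:pair}.

Now $\varphi((MY)_i)\ge(MY)_i(1-(MY)_i)\ge(MY')_i(1-(MY)_i)$. Together with~\eqref{eq:pair} and $\E Y'\le y$, this yields
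\[
\sum_i\E\varphi\big((MY)_i\big)\ge\E\|Y'\|_1-\|My\|_2^2-4\tau\|y\|_1 .
\]
By~\eqref{eq:yup} the No condition applies to $y/3$, so $\|My\|_2^2\le9\eta k$. Hence $\Back(S)\ge2\rho\|x\|_1-O(\tau k)$. With~\eqref{eq:gainup}, every feasible $S$ has
\[
\MOVD(S)\le(1-2\rho)\|x\|_1+O(\tau k)\le(1-4r+O(\tau))k .
\]
For small enough constants $\tau$ and $\varepsilon$, we can separate the two cases by running an $(\alpha,r)$-approximation and estimating the value of its output by sampling.
\end{proof}

\section{Approximation Results}
\label{sec:approx}

In this section we match Theorem~\ref{thm:acyclic} by giving a constant factor for every $r<\frac12$ on acyclic networks. The same algorithm handles $r<\frac1{4e}$ on arbitrary networks.

Define the \emph{charge} of a set as $\ell(S)=\sum_{s\in S}\Back(\{s\})$. By submodularity, $\Back(S)\le\ell(S)$. The charge is additive, so methods for a submodular function minus a linear one apply~\cite{SVW,Fel,HFWK}. Algorithm~\ref{alg} is the distorted greedy algorithm of~\cite{HFWK}, run once for each possible number of rounds. We use the convention $0^0=1$.

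\begin{algorithm}[ht]
\caption{\textsc{ChargedGreedy}}\label{alg}
\begin{algorithmic}[1]
\Require Network $G$; coefficients $a_v$; budget $B$; error $\varepsilon$
\State Let $\hat g$ and $\hat\ell$ be the averages of $\Gain$ and $\ell$ over $\Theta(n^5/\varepsilon^2)$ samples of the picks
\For{$j=0,\dots,B$}
\State $S^j=\emptyset$
\For{$i=0,\dots,j-1$}
\State Find $v$ maximizing $(1-\frac1B)^{j-i-1}\big(\hat g(S^j\cup\{v\})-\hat g(S^j)\big)-\hat\ell(\{v\})$
\State Add $v$ to $S^j$ if this quantity is positive
\EndFor
\EndFor
\State\Return the set $S^j$ that maximizes $\hat g(S^j)-\hat\ell(S^j)$
\end{algorithmic}
\end{algorithm}

For $\theta=1$ the next lemma is the guarantee of~\cite{HFWK}. Trade-offs in $\theta$ of this form are also known (see~\cite{BF}). We include the short proof.

\begin{lemma}\label{lem:greedy}
With probability at least $1-4^{-n}$, the output $S$ of Algorithm~\ref{alg} satisfies
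\[
\Gain(S)-\ell(S)\ge(1-e^{-\theta})\,\Gain(T)-\theta\,\ell(T)-\varepsilon
\]
for all $\theta\in[0,1]$ and all $T$ with $|T|\le B$.
\end{lemma}
\begin{proof}
Let $\kappa=1-\frac1B$ and fix $j$. Let $S_i$ be the set after $i$ rounds, and $\Phi_i=\kappa^{j-i}\hat g(S_i)-\hat\ell(S_i)$. Averaging over $v\in T$ and using the submodularity of $\hat g$,
\[
\Phi_{i+1}-\Phi_i\ge\frac{\kappa^{j-i-1}\hat g(S_i)}B+\frac{\kappa^{j-i-1}(\hat g(T)-\hat g(S_i))-\hat\ell(T)}B=\frac{\kappa^{j-i-1}\hat g(T)-\hat\ell(T)}B .
\]
Summing over $i$ gives $\hat g(S^j)-\hat\ell(S^j)\ge(1-\kappa^j)\hat g(T)-\frac jB\hat\ell(T)$. Write $\theta B=j+\lambda$ with $j<B$ and $\lambda\in[0,1]$, and combine the bounds for $j$ and $j+1$ with weights $1-\lambda$ and $\lambda$. The coefficient of $\hat\ell(T)$ becomes $-\theta$, and that of $\hat g(T)$ becomes $1-\kappa^j(1-\lambda/B)\ge1-e^{-\theta}$.

In each sample, gain and backlash lie in $[0,n]$. By Hoeffding's inequality and a union bound, with the stated probability all $2^n$ gains and all $n$ single-seed charges are estimated within $\varepsilon/(2n+2)$. Each side of the inequality then changes by at most $\varepsilon/2$.
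\end{proof}

\paragraph{Thinning a Campaign.}
Lemma~\ref{lem:greedy} is too weak when applied directly to a good campaign $S^*$. For example, if $S^*$ is a directed path with edges of weight $1$, then $\ell(S^*)$ can equal $|S^*|\cdot\Back(S^*)$. We apply it to a random subset of $S^*$ instead. The subset is needed only in the analysis.

For $x\in[0,1]^{S^*}$, let $T$ contain each $s\in S^*$ with probability $x_s$, independently of each other and of the picks. Let $f(u)=\Pr(P_u\cap T\ne\emptyset)$. We choose $x$ so that every original seed is activated with a prescribed probability, in analogy with the equilibrium measure of a random walk~\cite{LL}.

\begin{lemma}\label{lem:thin}
For every $S^*$ and $p\in(0,1)$ there is $x$ such that $f(s)\ge p$ for all $s\in S^*$ and
\[
\E\,\ell(T)\le\frac{2p}{1-p}\,\Back(S^*).
\]
\end{lemma}
\begin{proof}
We may assume $S^*\neq\emptyset$. Consider the map that replaces each $x_s$ by $x_s+p-f(s)$, truncated to $[0,1]$. It is continuous, so it has a fixed point by Brouwer's theorem. At this point no $x_s$ equals $1$, since that would give $f(s)=1>p$. Hence $f\ge p$ on $S^*$, with equality on $R=\{s:x_s>0\}$.

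Let $Q(u)=\E|P_u\cap T|=\sum_sx_sh_{\{s\}}(u)$, and let $\mu=\max_{s\in R}\E|(P_s\setminus\{s\})\cap T|$. For $s\in R$, the restart property at the first node of $P_s$ in $T$ gives
\[
Q(s)\le f(s)(1+\mu)=p(1+\mu).
\]
In particular $\mu\le p(1+\mu)$, so $1+\mu\le\frac1{1-p}$ and $Q\le\frac p{1-p}$ on $R$. For any $u$, restarting at the first node of $P_u$ in $R$ now gives $Q(u)\le\frac p{1-p}h_{S^*}(u)$. Since $y/2\le\varphi(y)\le y$,
\[
\E\,\ell(T)\le\sum_{v:\,a_v<0}|a_v|\sum_ub_{uv}Q(u)\le\frac p{1-p}\sum_{v:\,a_v<0}|a_v|\,\E X_v(S^*)\le\frac{2p}{1-p}\,\Back(S^*).\qedhere
\]
\end{proof}

It remains to bound the gain of $T$. In the next two lemmas, $x$ is the vector of Lemma~\ref{lem:thin}.

\paragraph{Acyclic Networks.}
To reach the threshold $\frac12$ we cannot linearize $\varphi$ again, as this would cost another factor $2$. We write $\varphi$ as a hitting probability instead.

\begin{lemma}\label{lem:dag}
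If $G$ is acyclic, then $\E\,\Gain(T)\ge p\,\Gain(S^*)$.
\end{lemma}
\begin{proof}
Fix a voter $v$. Choose $j\ge0$ with probability $2^{-j-1}$ and make $j$ independent draws. Each draw returns $u$ with probability $b_{uv}$, and nothing with the remaining probability. Let $U$ be the set of nodes drawn. Since $\sum_{j\ge0}2^{-j-1}(1-y)^j=\frac1{1+y}$, every seed set $S$ satisfies
\[
\E\varphi(X_v(S))=\Pr\big(U\cap A(S)\ne\emptyset\big).
\]
Fix $U$, and order the nodes so that all edges go forward. Declare the nodes of $U$ reached, and scan all nodes from last to first. At a reached node outside $S^*$, reveal its pick and declare the picked node, if any, reached. Stop at the first reached node $s\in S^*$.

The scan stops at such a node exactly when $U\cap A(S^*)\ne\emptyset$. At that moment $T$ is unrevealed, and so are the picks of $s$ and of all earlier nodes. These picks determine $P_s$. Hence $P_s$ meets $T$ with conditional probability $f(s)\ge p$, and in that case $U\cap A(T)\ne\emptyset$. Thus $\E\varphi(X_v(T))\ge p\,\E\varphi(X_v(S^*))$. Multiply by $a_v$ and sum over the voters with $a_v>0$.
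\end{proof}

\paragraph{Networks with Cycles.}
A path that reaches $s\in S^*$ may now close on itself, whereas a fresh path from $s$ would go on to meet $T$. The next proof bounds this loss. Its key inequality~\eqref{eq:glue} has the shape of one conjectured for percolation by Kozma and Nitzan~\cite{KN}.

\begin{lemma}\label{lem:cycles}
Let $G$ be arbitrary and let $p=ze^{1-z}$ with $z\in(0,1)$. Then $\E\,\Gain(T)\ge\frac z{2-z}\Gain(S^*)$.
\end{lemma}
\begin{proof}
Note that $z<p<1$. We first prove that every node $u$ satisfies
\begin{equation}\label{eq:glue}
f(u)\ge z\,h_{S^*}(u).
\end{equation}
Let $H$ be the event that $P_u$ meets $S^*$. We may assume $\Pr(H)>0$. Put $\zeta=f(u)/\Pr(H)$, the conditional probability given $H$ that $P_u$ meets $T$. Define $W=f(w)$ if $P_u$ avoids $T$ and closes at $w$, and $W=0$ otherwise. Then $\Pr(W>0\mid H)\le1-\zeta$.

Fix $y\in(0,p]$, and let $H_y\supseteq H$ be the event that $P_u$ contains a node with $f\ge y$. Condition on the prefix $\sigma$ of $P_u$ that ends at the first such node $v$. Let $I$ be the set of earlier nodes. They have $f<y$, so they lie outside $S^*$.

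An unconditioned path from $v$ can meet $T$ in two ways. It may do so before visiting $I$. Or it may first reach some $w\in I$, after which it meets $T$ with probability at most $f(w)$, by the restart property. Up to its first visit to $I\cup T$, this path has the same law as the continuation of $P_u$ given $\sigma$. For that continuation, reaching $w\in I$ first means that $P_u$ closes at $w$ and $W=f(w)<y$. Therefore
\[
y\le f(v)\le\Pr(P_u\cap T\ne\emptyset\mid\sigma)+\E\big[W\one_{\{W<y\}}\mid\sigma\big].
\]
Averaging over $\sigma$ gives $\E[(y-W\one_{\{W<y\}})\one_{H_y}]\le f(u)$. The integrand is nonnegative, so we may replace $H_y$ by $H$. Thus
\begin{equation}\label{eq:level}
y-\zeta\le\E\big[W\one_{\{W<y\}}\mid H\big]\qquad(0<y\le p).
\end{equation}

Let $\nu$ be the measure with density $y^{-2}$ on $[z,p]$ and an atom of mass $1/p$ at $p$. Its total mass is $1/z$, and $\int y\,d\nu=\ln(p/z)+1=2-z$. Moreover $t\cdot\nu(\{y:y>t\})\le1$ for all $t>0$. Integrating~\eqref{eq:level} against $\nu$ gives
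\[
2-z-\frac\zeta z\le\Pr(W>0\mid H)\le1-\zeta .
\]
This rearranges to $\zeta\ge z$, which is~\eqref{eq:glue}.

Now fix a voter $v$ and let $\chi=\E X_v(S^*)$. By~\eqref{eq:glue}, $\E X_v(T)\ge z\chi$, and so $\E\varphi(X_v(T))\ge z\chi/2$. Since $T\subseteq S^*$ and $\varphi$ is $1$-Lipschitz,
\[
\E\varphi(X_v(S^*))-\E\varphi(X_v(T))\le(1-z)\chi\le\frac{2(1-z)}z\,\E\varphi(X_v(T)).
\]
Hence $\E\varphi(X_v(T))\ge\frac z{2-z}\E\varphi(X_v(S^*))$, and we sum over the voters as before.
\end{proof}

\paragraph{The Guarantee.}
For $p\in(0,1)$, let $\psi(p)=p$ if $G$ is acyclic. Otherwise let $\psi(p)=\frac z{2-z}$, where $z\in(0,1)$ is the unique solution of $ze^{1-z}=p$.

\begin{thrm}\label{thm:main}
Algorithm~\ref{alg} runs in time polynomial in the size of the instance and in $1/\varepsilon$. With probability at least $1-4^{-n}$, its output $S$ satisfies
\[
\MOVD(S)\ge(1-e^{-\theta})\,\psi(p)\,\Gain(S^*)-\frac{2\theta p}{1-p}\,\Back(S^*)-\varepsilon
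\]
for all $S^*$ with $|S^*|\le B$, all $\theta\in[0,1]$, and all $p\in(0,1)$.
\end{thrm}
\begin{proof}
The algorithm makes $O(nB^2)$ evaluations of $\hat g$, each in polynomial time. By~\eqref{eq:mov}, $\MOVD(S)\ge\Gain(S)-\ell(S)$. Apply Lemma~\ref{lem:greedy} to each outcome of the random set $T\subseteq S^*$ and take expectations over $T$. Lemma~\ref{lem:thin} bounds the charge, and Lemma~\ref{lem:dag} or Lemma~\ref{lem:cycles} bounds the gain.
\end{proof}

\begin{corollary}\label{cor}
For any number of candidates, and without being given $r$, Algorithm~\ref{alg} is an $(\alpha,r)$-approximation in each of the following cases:
\begin{enumerate}
\item on acyclic networks, for $r<\frac12$, with $\alpha=(1-2r)^3/18$;
\item on arbitrary networks, for $r<\frac1{4e}$, with some $\alpha=\alpha(r)>0$;
\item on arbitrary networks, with $\alpha=1-\frac1e-6r^{1/3}$, whenever this is positive.
\end{enumerate}
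\end{corollary}
\begin{proof}
Let $S^*$ attain $\OPT_r$. Then $\Back(S^*)\le r\,\Gain(S^*)$ and $\Gain(S^*)\ge\OPT_r$. By Theorem~\ref{thm:main}, every nonnegative value of
\[
\alpha(\theta,p)=(1-e^{-\theta})\psi(p)-\frac{2r\theta p}{1-p}
\]
is a valid factor.

For the first case, put $\lambda=1-2r$ and $\theta=p=\lambda/3$. Since $1-e^{-\theta}\ge\theta(1-\theta/2)$,
\[
\alpha(\theta,p)\ge\frac{\theta p}{1-p}\Big(\big(1-\tfrac\theta2\big)(1-p)-2r\Big)\ge\theta p\Big(\lambda-\frac\theta2-p\Big)=\frac{\lambda^3}{18}.
\]
In the other two cases let $p=ze^{1-z}$, so that $\psi(p)\ge\frac z{2-z}$ on every network. As $\theta,z\to0$ we have $\alpha(\theta,p)\ge\theta z(\frac12-2er-o(1))$, which gives the second case.

For the third, take $\theta=1$ and $z=1-t$. Then $\psi(p)\ge\frac{1-t}{1+t}\ge1-2t$ and $1-p=1-(1-t)e^t\ge t^2/2$. Hence $\alpha(1,p)\ge1-\frac1e-2t-4r/t^2$. Choose $t=r^{1/3}$, or let $t\to0$ if $r=0$.
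\end{proof}

Corollary~\ref{cor} and Theorems~\ref{thm:acyclic} and~\ref{thm:cyclic} together establish the table in the introduction.

\section{Conclusions and Future Work}

With three or more candidates, destructive control in R-PLTR is much harder than constructive control: it is $\mathit{NP}$-hard even to decide whether an attack can be useful. Among campaigns that keep the same top rival, the difficulty is governed by the ratio of backlash to gain. Under SSEH and $\mathit{NP}\not\subseteq\mathit{BPP}$, the critical ratio is exactly $1/2$ on acyclic networks and lies in $[\frac1{4e},\frac14]$ on arbitrary ones.

The exact value for arbitrary networks remains open. So does the rate at which the best factor vanishes on acyclic networks, for which our bounds are of order $(1-2r)^3$ and $1-2r$. It would also be interesting to prove the thresholds assuming only $\mathit{P}\neq\mathit{NP}$, and to treat campaigns that succeed by bringing a different rival to the top.

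\begin{thebibliography}{CCDP19}

\bibitem[ACCD19]{ACCD}
M.~Abouei Mehrizi, F.~Cor\`o, E.~Cruciani, and G.~D'Angelo.
Election control through social influence with unknown preferences.
arXiv:1905.04694. Theorem numbers refer to the arXiv version with this title.

\bibitem[BF22]{BF}
K.~Bodek and M.~Feldman.
Maximizing sums of non-monotone submodular and linear functions: Understanding the unconstrained case.
In \emph{ESA}, 2022.

\bibitem[BHL+25]{BHL}
S.~Boileau, A.~Hong, D.~Liben-Nowell, A.~Pattison, A.~N. Rafferty, and C.~Roslansky.
Maximizing the margin between desirable and undesirable elements in a covering problem.
arXiv:2507.03817, 2025.

\bibitem[CCDP19]{CCDP}
F.~Cor\`o, E.~Cruciani, G.~D'Angelo, and S.~Ponziani.
Exploiting social influence to control elections based on scoring rules.
In \emph{IJCAI}, 2019.

\bibitem[CFGL21]{CFGL}
M.~Castiglioni, D.~Ferraioli, N.~Gatti, and G.~Landriani.
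Election manipulation on social networks: Seeding, edge removal, edge addition.
\emph{Journal of Artificial Intelligence Research}, 71:1049--1090, 2021.

\bibitem[Fel21]{Fel}
M.~Feldman.
Guess free maximization of submodular and linear sums.
\emph{Algorithmica}, 83, 2021.

\bibitem[HFWK19]{HFWK}
C.~Harshaw, M.~Feldman, J.~Ward, and A.~Karbasi.
Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications.
In \emph{ICML}, 2019.

\bibitem[HK15]{HK}
X.~He and D.~Kempe.
Stability of influence maximization.
arXiv:1501.04579, 2015.

\bibitem[IB12]{IB}
R.~Iyer and J.~Bilmes.
Algorithms for approximate minimization of the difference between submodular functions, with applications.
In \emph{UAI}, 2012.

\bibitem[KKT15]{KKT}
D.~Kempe, J.~Kleinberg, and \'E.~Tardos.
Maximizing the spread of influence through a social network.
\emph{Theory of Computing}, 11:105--147, 2015.

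\bibitem[KN24]{KN}
G.~Kozma and S.~Nitzan.
A reduction of the $\theta(p_c)=0$ problem to a conjectured inequality.
arXiv:2401.12397, 2024.

\bibitem[LL10]{LL}
G.~F. Lawler and V.~Limic.
\emph{Random Walk: A Modern Introduction}.
Cambridge University Press, 2010.

\bibitem[RS10]{RS}
P.~Raghavendra and D.~Steurer.
Graph expansion and the unique games conjecture.
In \emph{STOC}, 2010.

\bibitem[SVW17]{SVW}
M.~Sviridenko, J.~Vondr\'ak, and J.~Ward.
Optimal approximation for submodular and supermodular optimization with bounded curvature.
\emph{Mathematics of Operations Research}, 42(4), 2017.

\bibitem[WV18]{WV}
B.~Wilder and Y.~Vorobeychik.
Controlling elections through social influence.
In \emph{AAMAS}, 2018.

\end{thebibliography}
\end{document}
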